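# Osgood and Hölder Thresholds for a Best-Response Averaging Algorithm to Solve Monotone Variational Inequality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper asks how much continuity a monotone mapping needs for generalized fictitious play, with vanishing nonsummable steps, to solve its variational inequality on a bounded closed convex set. Consider mappings that are monotone on a uniform neighbourhood of the set and have a concave modulus of continuity $\omega$ there. We prove that the gap tends to zero for all such problems in all Hilbert spaces if and only if $\int_0^1dr/\omega(r)=\infty$. Further, in $\mathbb R^d$ every Hölder exponent above $1-1/(6d+4)$ suffices, while for $d\ge12$ every exponent below $1-4/(d-5)$ admits a counterexample. On polytopes, continuity is enough. The counterexamples are strongly monotone, use the steps $1/(n+1)$, and involve no ties. As a consequence, with these steps the worst-case gap for Lipschitz monotone mappings in $\mathbb R^d$, $d\ge12$, decays like $n^{-\Theta(1/d)}$. Finally, an example shows that for general skew-symmetric bifunctions even analyticity does not suffice.

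## 1. Introduction

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $C\subset H$ is nonempty, closed and convex. Given $F:C\to H$, the variational inequality problem (in short, VIP) of Hartman and Stampacchia [1] asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

In 1994, Blum and Oettli [2] placed (1) within the theory of equilibrium problems. Given bifunctions $G,b:C\times C\to\mathbb R$, the generalized equilibrium problem (in short, GEP) asks for $x^*\in C$ with

$$G(x^*,x)+b(x,x^*)-b(x^*,x^*)\ge0,\quad\forall x\in C.\tag{2}$$

In 2021, Farid, Ali and Cholamjiak [3] proposed an inertial viscosity algorithm for a split GEP and a VIP. Their standing assumptions on $b$ contain no Lipschitz condition. The bifunction is weakly continuous, convex in its first argument, and skew-symmetric, that is, $b(x,x)-b(x,y)-b(y,x)+b(y,y)\ge0$. In return, each iteration evaluates the resolvent $T_r^{(G,b)}z$, the point $x\in C$ with

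$$G(x,y)+b(y,x)-b(x,x)+\tfrac1r\langle y-x,x-z\rangle\ge0,\quad\forall y\in C.\tag{3}$$

This is again a GEP. It is natural to ask whether one can solve (2), or evaluate (3), by freezing the second argument of $b$, minimizing in the first, and averaging the minimizers. The basic case is $G=0$ and $b(x,y)=\langle Fy,x\rangle$, where skew-symmetry means that $F$ is monotone. The method then reads

$$y_n\in\operatorname*{argmin}_{u\in C}\langle Fx_n,u\rangle,\qquad x_{n+1}=(1-\eta_n)x_n+\eta_ny_n.\tag{4}$$

For matrix games and $\eta_n=1/(n+1)$, this is Brown's fictitious play [4]. Robinson [5] proved its convergence in 1951, and Shapiro [6] obtained a rate; see [12, 13] for lower bounds. In 1984, Hammond [7] conjectured convergence for strongly monotone mappings on polytopes. Hofbauer and Sorin [8] treated continuous convex–concave zero-sum games. The continuous-time dynamics for smooth monotone mappings were studied in [9, 10].

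Very recently, Hough [11] proved that (4) converges for $C^1$ monotone mappings on compact convex subsets of $\mathbb R^d$, thereby settling Hammond's conjecture. He left the rate on general sets open. His theorem is the closest earlier result.

Motivated by [3, 11], we determine how far smoothness can be relaxed when $C$ is bounded and the steps are vanishing and nonsummable. The answer depends on the geometry of $C$.

| Set $C$ | The gap of (4) tends to zero if the monotone mapping $F$ is | Counterexamples exist for |
|---|---|---|
| A polytope | continuous | none |
| In $\mathbb R^d$ | $\theta$-Hölder, $\theta>1-\frac1{6d+4}$ | each $\theta<1-\frac4{d-5}$, $d\ge12$ |
| In a Hilbert space | monotone and $\omega$-continuous on $C+r_0\mathbb B$, with $\int_0^1\frac{dr}{\omega(r)}=\infty$ | each modulus with $\int_0^1\frac{dr}{\omega(r)}<\infty$, in $\ell^2$ |

Thus the modulus $r\log(1/r)$ is always sufficient, while $r\log^{1+\varepsilon}(1/r)$ is sufficient in every finite dimension but not in $\ell^2$. We also obtain a polynomial rate for Lipschitz monotone mappings on every compact convex subset of $\mathbb R^d$, with an exponent of the optimal order $1/d$.

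Several ingredients come from earlier work. The gap serves as a Lyapunov function in [8–11], and the interpolation of the iterates is standard [14]. The argument for polytopes adapts Robinson's induction [5]; in $\mathbb R^d$ we replace her count of strategies by a volume. The use of a lacunary series to break an energy law resembles Eyink's example [15] in fluid mechanics. The cyclic reuse of coordinates comes from Assouad's embedding theorem [16].

## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. The symbol $\lesssim$ denotes an inequality up to a constant factor. For bounded $C$, the *gap*

$$V(x)=\max_{u\in C}\langle Fx,x-u\rangle,\quad x\in C,$$

is nonnegative and vanishes exactly at the solutions of (1).

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dr/\omega(r)=\infty$. A mapping is *$\omega$-continuous* if $\|Fx-Fx'\|\le L\,\omega(\|x-x'\|)$ for some $L$.

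We write $\ell(r)=\omega(r)/r$. By concavity, $\ell$ is nonincreasing, so $\omega(kr)\le k\omega(r)$ for $k\ge1$. A continuous mapping on a compact convex set is $\omega$-continuous for some modulus $\omega$.

**Lemma 1** (see [17]). *For every convex body $K\subset\mathbb R^d$ there are a point $o$ and an ellipsoid $E$ centred at $0$ such that $o+E\subset K\subset o+dE$.*

**Lemma 2.** *Let $K\subset\mathbb R^d$ be a convex body, $\psi$ an affine function, and $0<\tau\le1$. If $|\psi|\le\varepsilon$ on a subset of $K$ of volume at least $\tau\operatorname{vol}K$, then $|\psi|\le3d\varepsilon/\tau$ on $K$.*

*Proof.* The case of constant $\psi$ is trivial, so normalize $\|\nabla\psi\|=1$. Let $w$ be the oscillation of $\psi$ on $K$, and let $a$ be the largest area of a section $K\cap\{\psi=\text{const}\}$. The two cones over this section give $\operatorname{vol}K\ge aw/d$. Also $\tau\operatorname{vol}K\le2\varepsilon a$. Hence $w\le2d\varepsilon/\tau$, and $|\psi|\le\varepsilon+w$ on $K$. □

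**Lemma 3.** *Let $F$ be monotone on $C+r_0\mathbb B$ and satisfy $\|Fx-Fx'\|\le\omega(\|x-x'\|)$ there. For $x,x_+,x_-\in C$ and $0<\rho\le r_0$,*

$$\|Fx_+-2Fx+Fx_-\|\le\frac{\langle Fx_+-Fx_-,x_+-x_-\rangle}{2\rho}+2\omega\Big(\rho+\tfrac12\|x_+-2x+x_-\|\Big).$$

*Proof.* Let $e$ be a unit vector and $z=\frac12(x_++x_-)+\rho e$. Adding the two inequalities $\langle Fz-Fx_\pm,z-x_\pm\rangle\ge0$ gives

$$\rho\langle Fx_++Fx_--2Fz,e\rangle\le\tfrac12\langle Fx_+-Fx_-,x_+-x_-\rangle.$$

Replace $Fz$ by $Fx$ using the modulus, and take the supremum over $e$. □

**Lemma 4.**

(i) *There is a bounded, Lipschitz, monotone mapping $\Phi:\mathbb C\to\mathbb C$ with $\Phi(z)=-iz$ for $|z|\le2$.*

(ii) *The mapping $R_\omega u=\ell(\|u\|)u$, with $R_\omega0=0$, is monotone and $\omega$-continuous on $H$.*

*Proof.* (i) Let $P_r$ be the projection onto the disc of radius $r$. Let $\chi$ equal $1$ on $[0,3]$, equal $0$ on $[4,\infty)$, and be affine in between. Put

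$$\Phi(z)=-i\chi(|z|)z+12(P_4z-P_2z).$$

The Jacobian of $P_4-P_2$ is symmetric and nonnegative almost everywhere, with eigenvalues at least $1/3$ on $3<|z|<4$. The Jacobian of the first term is skew, apart from a term of norm at most $4$ on that annulus. Thus $\Phi$ is monotone. The other properties are evident.

(ii) $R_\omega$ is the gradient of the convex function $\int_0^{\|u\|}\omega$. If $u\ne u'$ and $\|u\|\ge\|u'\|$, then $\|u\|\ge\|u-u'\|/2$, and

$$\|R_\omega u-R_\omega u'\|\le2\ell(\|u\|)\|u-u'\|\le4\omega(\|u-u'\|).\qquad\square$$

**Assumption 1.** The set $C$ is bounded, the mapping $F:C\to H$ is monotone and continuous, and $\eta_n\in(0,1)$ satisfies $\eta_n\to0$ and $\sum_n\eta_n=\infty$.

## 3. Main Result

> **Algorithm 1.**
> **Initialization:** choose $x_1\in C$.
> **Step 1.** Choose any minimizer $y_n$ of $\langle Fx_n,\cdot\rangle$ over $C$.
> **Step 2.** Put $x_{n+1}=(1-\eta_n)x_n+\eta_ny_n$, increase $n$ by one, and return to Step 1.

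**Theorem 1.** *Let Assumption 1 hold, together with one of the following conditions:*

(a) *$C$ is a polytope;*

(b) *$H=\mathbb R^d$, and $F$ is $\theta$-Hölder on $C$ with $1-\frac1{6d+4}<\theta\le1$;*

(c) *for some $r_0>0$ and some Osgood modulus $\omega$, the mapping $F$ is defined, monotone and $\omega$-continuous on $C+r_0\mathbb B$.*

*Then every sequence generated by Algorithm 1 satisfies $V(x_n)\to0$, and its weak cluster points solve (1). If $F$ is strongly monotone, the sequence converges strongly to the solution. In case (b) with $\eta_n=1/(n+1)$,*

$$V(x_n)=O(n^{-\beta}),\qquad\beta=\theta-1+\frac1{6d+4}.\tag{5}$$

*The constant in (5) depends only on $d$, $\theta$, and bounds for $\operatorname{diam}C$, $\sup_C\|F\|$ and the Hölder constant.*

*Proof.* The proof has six steps.

*Step 1. Interpolation and an identity for the gap.* After rescaling and translating, we may assume that $0\in C$, $\operatorname{diam}C\le1$ and $\|Fx-Fx'\|\le\omega(\|x-x'\|)$. Here $\omega(r)=Lr^\theta$ in case (b), and $\omega$ is an Osgood modulus in case (c).

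Put $t_1=0$ and $t_{n+1}=t_n-\log(1-\eta_n)$, so that $t_n\to\infty$. Let $y(t)=y_n$ on $[t_n,t_{n+1})$, and let $x(\cdot)$ solve $x'=y-x$, $x(0)=x_1$. This is a $1$-Lipschitz path in $C$ with $x(t_n)=x_n$. Define

$$f(t)=Fx(t),\qquad\Delta(t,u)=\langle f(t),u\rangle-\min_C\langle f(t),\cdot\rangle,\qquad v(t)=\Delta(t,x(t)).$$

The function $\Delta(t,\cdot)$ is affine on $H$ and nonnegative on $C$. The function $v(t)=V(x(t))$ is bounded and uniformly continuous. If $u$ minimizes $\langle Fx_n,\cdot\rangle$ over $C$, then

$$\Delta(t,u)\le\max_{u'\in C}\langle f(t)-f(t_n),u-u'\rangle\le\omega(|t-t_n|).\tag{6}$$

For $T\ge1$, let $\gamma_T$ be the largest length of an interval $[t_n,t_{n+1}]$ meeting $[T-1,\infty)$. Then $\gamma_T\to0$. For an interval $J\subset[T-1,\infty)$ with $|J|\ge\gamma_T$, (6) gives

$$0\le\Delta(t,u)\le2\omega(|J|),\quad\forall t\in J,\ u\in\operatorname{co}y(J).\tag{7}$$

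Let $s<t$ and $h=t-s$, and put

$$\bar y=\frac1{1-e^{-h}}\int_0^he^{-r}y(t-r)\,dr,\qquad M(s,t)=\langle f(t)-f(s),x(t)-x(s)\rangle\ge0.$$

Then $\bar y\in\operatorname{co}y([s,t])$ and

$$x(t)-\bar y=e^{-h}(x(s)-\bar y)=-\frac{x(t)-x(s)}{e^h-1}.$$

Theref, we obtain

$$v(t)-e^{-h}v(s)=\Delta(t,\bar y)-e^{-h}\Delta(s,\bar y)-\frac{M(s,t)}{e^h-1}.\tag{8}$$

For $[s,t]\subset[T,T+1]$, set $\mathcal A[s,t]=e^{t-T-1}v(t)-e^{s-T-1}v(s)$. This interval function is additive, and $\mathcal A[T,T+1]=v(T+1)-e^{-1}v(T)$. Any nonnegative upper bound for (8) also bounds $\mathcal A[s,t]$.

*Step 2. We show that $v(t)\to0$ in case (a).* Let $C$ have $k$ vertices, and fix $\varepsilon>0$. Choose $1=h_0>h_1>\dots>h_k$ with integer ratios $h_j/h_{j+1}$ and with $2\omega(h_{j+1})\le\varepsilon h_j$. Take $T$ so large that $\gamma_T\le h_k$. Divide $[T,T+1]$ into intervals of length $h_1$, its *children*, and continue with the lengths $h_2,\dots,h_k$.

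For an interval $I$, let $S(I)$ be the set of vertices that minimize $\langle Fx_n,\cdot\rangle$ for some $n$ with $[t_n,t_{n+1})\cap I\neq\emptyset$. Suppose that $I$ has length $h_j$ and left endpoint $s$.

If some child $J$ satisfies $S(J)=S(I)$, let $t$ be the right endpoint of the last such child. Since $\bar y\in\operatorname{co}S(J)$, (6) and (8) give $\mathcal A[s,t]\le2\omega(h_{j+1})\le\varepsilon|I|$. Each later child has a strictly smaller vertex set. If there is no such child, then all children have strictly smaller vertex sets.

Repeat the argument on these remaining children. Vertex sets are nonempty, so the procedure ends within $k$ levels. Thus $v(T+1)\le e^{-1}v(T)+k\varepsilon$ for all large $T$, and $v(t)\to0$.

*Step 3. We prove the assertions on the gap in case (b).* Let $q\ge2^d$ be an integer with $h_*:=q^{-6d-4}\ge\gamma_T$. Put $\ell_*=\ell(h_*)$, so that $\omega(h)\le\ell_*h$ for $h\ge h_*$. In this step, implicit constants depend only on $d$.

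Divide $[T,T+1]$ into $q$ equal intervals of level $0$. Divide each interval of level $k\le2d$ into $q^3$ equal children of level $k+1$. The shortest intervals have length $h_*$. With each interval $I$, associate the convex body

$$K_I=\operatorname{co}y(I)+q^{-2}\mathbb B.$$

Let $o_I+E_I\subset K_I$ be given by Lemma 1, and call $o_I+\frac12E_I$ the *core* of $I$. Call a child $J$ of $I$ *large* if $\operatorname{vol}K_J\ge q^{-1}\operatorname{vol}K_I$, and *small* otherwise. The core of a large child lies in $K_I$ and has volume at least $\tau\operatorname{vol}K_I$, where $\tau=(2d)^{-d}/q$.

Fix $I$. Let $J_1$ be its first large child, and let $J_1'$ be the last large child whose core meets that of $J_1$; possibly $J_1'=J_1$. Let $J_2$ be the first large child after $J_1'$, define $J_2'$ in the same way, and continue. The cores of $J_1,J_2,\dots$ are pairwise disjoint, so there are at most $1/\tau$ pairs.

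For one pair $J,J'$, let $s$ be the left endpoint of $J$ and $t$ the right endpoint of $J'$. Put

$$\psi=\Delta(t,\cdot)-\Delta(s,\cdot),\qquad\varepsilon=2\ell_*q^{-3}|I|+\ell_*q^{-2}(t-s).$$

Since $\|\nabla\psi\|\le\ell_*(t-s)$, (7) shows that $\psi\ge-\varepsilon$ on $K_J$ and $\psi\le\varepsilon$ on $K_{J'}$.

Take $u$ in both cores. Then $\psi(u)\le\varepsilon$, and $u+\frac12E_J$ is a subset of $K_J$ that is symmetric about $u$. Hence $|\psi|\le3\varepsilon$ on this subset. Lemma 2 gives $|\psi|\lesssim q\varepsilon$ on all of $K_I$. By (7) and (8), and since $|I|\le1/q$,

$$\mathcal A[s,t]\le|\psi(\bar y)|+(t-s)\Delta(s,\bar y)\lesssim\ell_*q^{-2}|I|+\ell_*q^{-1}(t-s).$$

The intervals $[s,t]$ of the different pairs do not overlap. Their total contribution is therefore $\lesssim\ell_*|I|/q$. The rest of $I$ consists of small children, on which we repeat the argument.

Starting from level $0$, we never reach a small child of level $2d+1$. Indeed, its body would have volume less than $q^{-2d-1}2^d\operatorname{vol}\mathbb B\le\operatorname{vol}(q^{-2}\mathbb B)$, which is impossible. Summing over the levels gives

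$$v(T+1)-e^{-1}v(T)\lesssim\ell_*/q=Lq^{-(6d+4)\beta}.$$

For large $T$, take $q=\lfloor\gamma_T^{-1/(6d+4)}\rfloor$. The right-hand side is then $\lesssim L\gamma_T^\beta$, so $v(t)\to0$. If $\eta_n=1/(n+1)$, then $t_n=\log n$ and $\gamma_T\le6e^{-T}$. Since $\beta<1$, the recursion gives $v(T)=O(e^{-\beta T})$, which is (5).

*Step 4. An inequality between three scales in case (c).* In Steps 4 and 5, constants are independent of $T$, $h$, $\varepsilon$ and all indices. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral $1$. Write $\varphi_T(t)=\varphi(t-T)$ and

$$\tilde v(T)=\int\varphi_Tv,\qquad g(h)=\int\varphi_T(t)\int_{-h}^h\Delta(t,y(t+r))\,dr\,dt\ge0.$$

The function $\tilde v$ and its first two derivatives are bounded. Integrate (8), with $s=t-h$ and $h\le1$, against $\varphi_T$, and divide by $h$. This gives

$$\tilde v'(T)+\tilde v(T)+\frac1{2h^2}\int\varphi_T(t)M(t-h,t)\,dt\le\frac{2g(h)}{h^2}+O(h).\tag{9}$$

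Let $h\le1/8$. Since $M(t-h,t+h)\le2h\omega(2h)$, shifting the weight by $h$ changes its integral by $O(h^2)$. Hence (9), applied with $2h$, implies

$$\int\varphi_T(t)M(t-h,t+h)\,dt\lesssim g(2h)+h^2.\tag{10}$$

Let $Y$ be a primitive of $y$, and let $S$ denote translation by $h$. Put $D=S-2+S^{-1}$ and $R=(S-S^{-1})(S+4+S^{-1})$. Direct multiplication shows that

$$(S^4-S^{-4})-10(S^2-S^{-2})+16(S-S^{-1})=D^2R.$$

Up to a term linear in $h$, we have $g(h)=\int\varphi_T\langle f,(S-S^{-1})Y\rangle$. The linear terms cancel in the following combination, and $D$ is symmetric, so

$$g(4h)-10g(2h)+16g(h)=\int\langle D(\varphi_Tf),RDY\rangle.$$

Moreover, $D(\varphi_Tf)=\varphi_TDf+O(h\omega(h))$.

Set $w=\|RDY\|+\|Dx\|$, so that $w\lesssim h$. Fix $\varepsilon\in(0,1)$. For sufficiently small $h$, we may apply Lemma 3 with $\rho=w(t)/\varepsilon$ wherever $w(t)>0$. It yields

$$\|Df(t)\|\,w(t)\le\varepsilon M(t-h,t+h)+4\varepsilon^{-1}w(t)\,\omega(w(t)).$$

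Considering $w\ge h^2$ and $w<h^2$ separately, we see that $w\omega(w)\le\ell(h^2)w^2+h^2\omega(h)$. Together with (10), this gives

$$|g(4h)-10g(2h)+16g(h)|\lesssim\varepsilon\big(g(2h)+h^2\big)+\frac1\varepsilon\Big(\ell(h^2)\int\varphi_Tw^2+h^2\omega(h)\Big).\tag{11}$$

Now take $h=2^{-j-1}$, and write

$$u_j=4^jg(2^{-j}),\qquad L_j=\ell(4^{-j-1}),\qquad b_j=h^{-2}\int\varphi_Tw^2.$$

After division by $h^2$, the left-hand side of (11) is $|16u_{j-1}-40u_j+16u_{j+1}|$. For all sufficiently small $\varepsilon$ and all $j\ge j_0(\varepsilon)$, we conclude that

$$36u_j\le16(u_{j-1}+u_{j+1})+O(\varepsilon+\varepsilon^{-1}L_jb_j).\tag{12}$$

We also have

$$\sum_{j\ge2}b_j\lesssim1,\qquad\text{and}\qquad u_j\le4L_j\ \text{ whenever }2^{-j}\ge\gamma_T.\tag{13}$$

The second bound follows from (7). For the first, note that $h^{-1}DY$ and $h^{-1}Dx$ arise from $y$ and $x'$ through a Fourier multiplier of absolute value

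$$\frac{2-2\cos h\xi}{|h\xi|}\le\min\Big\{|h\xi|,\frac4{|h\xi|}\Big\}.$$

The sum of the squares of these multipliers over dyadic $h$ is bounded. Apply Plancherel's theorem to the restrictions of $y$ and $x'$ to $[T-1,T+2]$, both of which are bounded by $1$.

*Step 5. We show that $v(t)\to0$ in case (c).* The sequence $L_j$ is nondecreasing, and Osgood's condition gives $\sum_j1/L_j=\infty$. By Cauchy's condensation test, the sum of $n/L_{2n}$ over the powers of two diverges. The terms with $L_{2n}>n^2$ have a finite sum. Hence there is a finite set $\mathcal N$ of powers of two, with $\min\mathcal N$ as large as we wish, such that

$$L_{2n}\le n^2\quad(n\in\mathcal N),\qquad\sum_{n\in\mathcal N}n/L_{2n}\ge\varepsilon^{-2}.$$

This set does not depend on $T$. Take $T$ so large that $\gamma_T\le2^{-2\max\mathcal N}$. By (13), some $n\in\mathcal N$ satisfies $L_{2n}\sum_{n<j<2n}b_j\lesssim\varepsilon^2n$.

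Multiply (12) by

$$\varpi_j=\min\{1,\ 1.1^{\,j-5n/4},\ 1.1^{\,7n/4-j}\}$$

and sum over $n<j<2n$. Neighbouring weights differ by a factor of at most $1.1$, and $32\cdot1.1<36$. Using (13) for the two boundary terms, we get

$$\sum_{n<j<2n}\varpi_ju_j\lesssim n^2\,1.1^{-n/4}+\varepsilon n.$$

At least $n/2$ weights equal $1$. If $\min\mathcal N$ is large enough, some $j$ therefore satisfies $u_j\lesssim\varepsilon$ and $2^{-j}\le\varepsilon$.

By (9), $\tilde v'(T)+\tilde v(T)\lesssim\varepsilon$ for all large $T$. Since $\varepsilon$ is arbitrarily small, $\tilde v(T)\to0$. As $v$ is nonnegative and uniformly continuous, $v(t)\to0$.

*Step 6. Cluster points.* For $u\in C$, monotonicity gives $\langle Fu,x_n-u\rangle\le V(x_n)$. A weak cluster point $x^*$ thus satisfies $\langle Fu,u-x^*\rangle\ge0$ on $C$. Letting $u$ approach $x^*$ along segments shows that $x^*$ solves (1). If $F$ is $\mu$-strongly monotone, then $\mu\|x_n-x^*\|^2\le V(x_n)\to0$. □

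The next theorem shows that the condition on the modulus in (c) cannot be weakened, and that the order $1/d$ in (b) is correct.

**Theorem 2.** *Suppose that either*

(a) *$H=\ell^2$, and $\omega$ is a modulus with $\int_0^1dr/\omega(r)<\infty$; or*

(b) *$H=\mathbb R^d$ with $d\ge12$, and $\omega(r)=r^\theta$ with $0<\theta<1-\frac4{d-5}$.*

*Then there are a compact convex set $C\subset H$, a strongly monotone $\omega$-continuous mapping $F:C+\mathbb B\to H$, and a point $x_1\in C$ with the following property. In Algorithm 1 with $\eta_n=1/(n+1)$, every minimizer $y_n$ is unique, and $\inf_nV(x_n)>0$. In particular, the iterates stay at a positive distance from the solution of (1).*

*Proof.* Write $|t|_\circ=\operatorname{dist}(t,2\pi\mathbb Z)$. Put $\delta=0$ in case (a) and $\delta=(1-\theta)/6$ in case (b). Call a self-mapping of a Hilbert space *admissible* if it is strongly monotone and $\omega$-continuous on each bounded set.

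In Steps 1–3, we construct an admissible mapping $A$ and a $2\pi$-periodic $C^1$ curve $X$ with $\|X'\|\le3$ such that

$$\tfrac12|t-s|_\circ\le\langle AX(t)-AX(s),X'(s)\rangle\lesssim|t-s|_\circ^{1-\delta},\quad\forall s,t\in\mathbb R.\tag{14}$$

In Steps 4–6, we turn this curve into an orbit of Algorithm 1.

*Step 1. The building blocks.* Given integers $\Lambda_k\ge2$ and numbers $a_k>0$ for $k\ge0$, put $\lambda_0=1$ and $\lambda_{k+1}=\Lambda_k\lambda_k$. With $\Phi$ from Lemma 4, define

$$z_k(t)=\frac{a_k}{\lambda_k}e^{i\lambda_kt},\qquad\Phi_k(z)=\frac{\Lambda_k}{a_k\lambda_k}\Phi\Big(\frac{\lambda_kz}{a_k}\Big).$$

Each $\Phi_k$ is monotone and equals $-i\Lambda_ka_k^{-2}z$ for $|z|\le2a_k/\lambda_k$. Also

$$\sup|\Phi_k|\lesssim\frac{\Lambda_k}{a_k\lambda_k},\qquad\operatorname{Lip}\Phi_k\lesssim\frac{\Lambda_k}{a_k^2}.\tag{15}$$

A direct computation gives

$$\sum_k\langle\Phi_k(z_k(t))-\Phi_k(z_k(s)),z_k'(s)\rangle=W(t-s),\qquad W(h)=\sum_k\frac{\Lambda_k}{\lambda_k}(1-\cos\lambda_kh).\tag{16}$$

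If $\pi/\lambda_{k+1}<h\le\pi/\lambda_k$, the $k$th term of $W(h)$ is at least $2\lambda_{k+1}h^2/\pi^2\ge2h/\pi$. Hence

$$W(h)\ge\tfrac2\pi|h|_\circ,\quad\forall h\in\mathbb R.\tag{17}$$

*Step 2. We prove (14) in case (a).* Take $\Lambda_k=2$ and $a_k^2=1/\ell(2^{-k})$. The hypothesis gives $\sum a_k^2<\infty$. After multiplying $\omega$ by a constant, we may assume that $\sum a_k^2\le1$. On $\ell^2(\mathbb C)$, set

$$X(t)=(z_k(t))_k,\qquad Az=\tfrac1{100}z+\big(\Phi_k(z^{(k)})\big)_k.$$

Let two points be at a distance in $(2^{-j-1},2^{-j}]$, where $j\ge0$. By (15), the blocks $k\le j$ change in norm by $O(\omega(2^{-j}))$. The other blocks change by at most a constant times

$$\Big(\sum_{k>j}2^{-k}\omega(2^{-k})\Big)^{1/2}\le a_j\,\omega(2^{-j}).$$

Thus $A$ is admissible. Splitting the series for $W$ at $2^k|h|_\circ=1$ gives $W(h)\lesssim|h|_\circ$. Now (14) follows from (16) and (17).

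*Step 3. We prove (14) in case (b).* Let $p=\lfloor d/2\rfloor-3\ge3$. Then $\theta<(p-1)/(p+1)$, so we can choose $\kappa\in(1/p,1/2)$ with $\theta<(1-\kappa)/(1+\kappa)$. Take

$$\Lambda_k=2^{K+k},\qquad a_k=\lambda_k^{-\kappa},$$

where the integer $K\ge p$ will be large. Then $a_{k+1}\le a_k/2$ and $a_{k+1}\lambda_{k+1}\ge2a_k\lambda_k$. Until $K$ is fixed, implicit constants do not depend on it.

We work in $\mathbb C\times\mathbb C^p$, with coordinates $x=(w,(z^{(l)})_l)$. Superscripts and congruences are taken modulo $p$. Put

$$X(t)=\Big(e^{it},\ \Big(\sum_{k\equiv l}z_k(t)\Big)_l\Big).$$

Fix a smooth function $\chi_0$ supported in $(1/2,2)$ with $\chi_0(1)=1$, and define

$$\Psi_k(x)=z^{(k)}-\chi_0(|w|)\sum_{j<k,\ j\equiv k}\frac{a_j}{\lambda_j}\Big(\frac w{|w|}\Big)^{\lambda_j},\qquad A_kx=\Psi_k'(x)^*\,\Phi_k(\Psi_k(x)).$$

The derivatives $\Psi_k'$ are uniformly bounded. They are constant for $k<p$, and $\operatorname{Lip}\Psi_k'\lesssim a_{k-p}\lambda_{k-p}$ for $k\ge p$. Thus $\varepsilon_k:=\sup|\Phi_k|\cdot\operatorname{Lip}\Psi_k'$ vanishes for $k<p$, and otherwise

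$$\varepsilon_k\lesssim\Lambda_k(\lambda_{k-p}/\lambda_k)^{1-\kappa}\lesssim\Lambda_{k-p}^{1-p(1-\kappa)}.$$

Since $p(1-\kappa)>1$, we have $\sum\varepsilon_k\to0$ as $K\to\infty$.

Taylor's formula for $\Psi_k$ at $x$ and at $x'$, together with the monotonicity of $\Phi_k$, gives

$$\langle A_kx-A_kx',x-x'\rangle\ge-\varepsilon_k\|x-x'\|^2.$$

By (15), $\sup\|A_k\|\lesssim\Lambda_k\lambda_k^{\kappa-1}$ and $\operatorname{Lip}A_k\lesssim\Lambda_k\lambda_k^{2\kappa}$. So the $\theta$-Hölder constant of $A_k$ is $O(\Lambda_k\lambda_k^{\theta(1+\kappa)-(1-\kappa)})$. Both the suprema and the Hölder constants are summable, because $\lambda_k\ge2^{k(k-1)/2}$. Consequently,

$$A=\tfrac1{100}I+\sum_kA_k$$

is admissible for large $K$.

On the curve, $Z_k(t):=\Psi_k(X(t))=\sum_{l\ge k,\ l\equiv k}z_l(t)$. We have $|Z_k|\le2a_k/\lambda_k$ and $|Z_k'-z_k'|\le2a_{k+p}$. By the chain rule,

$$\langle A_kX(t)-A_kX(s),X'(s)\rangle=\frac{\Lambda_k}{a_k^2}\big\langle-i(Z_k(t)-Z_k(s)),Z_k'(s)\big\rangle+O(\varepsilon_k|t-s|_\circ).$$

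Replacing $Z_k$ by $z_k$ changes the right-hand side by at most a constant times

$$\Lambda_k\frac{a_{k+p}}{a_k}|t-s|_\circ\le\Lambda_k^{1-p\kappa}|t-s|_\circ.$$

Since $p\kappa>1$, the sum of these coefficients also tends to $0$ as $K\to\infty$. The term $I/100$ contributes at most $0.09|t-s|_\circ$ in absolute value. We can therefore fix $K$ so that

$$|\langle AX(t)-AX(s),X'(s)\rangle-W(t-s)|\le0.1\,|t-s|_\circ.$$

Finally, $W(h)\le2|h|_\circ^{1-\delta}\sum_k\Lambda_k\lambda_k^{-\delta}$, and this series converges. With (17), this proves (14).

*Step 4. Sampling the curve.* By a *system* we mean an admissible mapping $A$, a relatively compact sequence $(y_m)_{m\ge0}$ in its domain, and a bounded real sequence $(c_m)_{m\ge0}$ of costs. Its *averages* and *margins* are

$$x_n=\frac1n\sum_{m=0}^{n-1}y_m,\qquad\mathfrak m(n,m)=\langle Ax_n,y_m-y_n\rangle+c_m-c_n\qquad(n\ge1,\ m\ge0,\ m\ne n).$$

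Margins add when we take the product of two systems and add their costs. Multiplying $A$ and the costs by a positive number multiplies the margins by that number.

For $A$ and $X$ as in (14), fix $N\ge2+6\max_t\|AX(t)\|$. Put

$$x(t)=X(Nt),\qquad y(t)=x(t)+x'(t),\qquad c(t)=-\langle Ax(t),x'(t)\rangle,$$

and consider

$$\begin{aligned}\Gamma(t,s)&=\langle Ax(t),y(s)-x(t)\rangle+c(s)\\&=\langle Ax(t),x(s)-x(t)\rangle+N\langle AX(Nt)-AX(Ns),X'(Ns)\rangle.\end{aligned}$$

By (14) and the choice of $N$,

$$|N(t-s)|_\circ\le\Gamma(t,s)\lesssim|t-s|^{1-\delta}.$$

Let $y_m$ and $c_m$ be the integrals of $y(\log r)$ and $c(\log r)$ over $m<r<m+1$. Since $y(\log r)$ is the derivative of $r\,x(\log r)$, the averages are $x_n=x(\log n)$. The margins of this system therefore satisfy

$$\begin{aligned}\mathfrak m_0(n,m)&=\int_m^{m+1}\Gamma(\log n,\log r)\,dr-\int_n^{n+1}\Gamma(\log n,\log r)\,dr\\&\ge\int_m^{m+1}|N\log(r/n)|_\circ\,dr-K_0n^{-1+\delta}\end{aligned}\tag{18}$$

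for a constant $K_0$.

*Step 5. Making all margins positive.* We take the product with systems having nonnegative margins, so that the total margins satisfy

$$\mathfrak m(n,m)\ge1/n,\quad\forall n\ge1,\ m\ne n.\tag{19}$$

*Case (a).* Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\ell^2$, and let $\sigma_n=\ell(1/n)^{-1/2}$. Then $\sigma_n\le1$ and $\sigma_n\to0$. Take the mapping $I+R_\omega$, zero costs, and

$$y_0=\sigma_1e_1,\qquad y_m=\sigma_{m+1}e_{m+1}-\sigma_me_m\quad(m\ge1).$$

Then $x_n=\sigma_ne_n/n$. Each margin is at least $\sigma_n\omega(\sigma_n/n)\ge\sigma_n^2\omega(1/n)=1/n$. Multiplying this mapping by $K_0+1$ gives (19).

*Case (b).* We use two systems. For the first, choose a quadratic irrational $\xi$ such that $\zeta=e^{2\pi i\xi}$ satisfies $|1+\zeta|\le\theta$. Quadratic irrationals are badly approximable, so $|\zeta^k-1|\gtrsim1/|k|$ for integers $k\ne0$.

On $\mathbb C$, take the mapping $u\mapsto(1-\zeta)|u|^{\theta-1}u$. The symmetric part of its Jacobian is at least $\theta|u|^{\theta-1}I$, so it is admissible. Take zero costs, $y_0=\zeta$, and $y_m=(\zeta-1)\zeta^m$ for $m\ge1$. Then $x_n=\zeta^n/n$, and for $m\ge1$,

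$$\mathfrak m_1(n,m)=\tfrac12n^{-\theta}|1-\zeta|^2|\zeta^{m-n}-1|^2\gtrsim n^{-\theta}(m-n)^{-2}.\tag{20}$$

Also $\mathfrak m_1(n,0)\ge n^{-\theta}|1-\zeta|(|1-\zeta|-1)>0$.

The second system is on $\mathbb R$, with the mapping $u\mapsto|u|^{\theta-1}u$. For $m\ge1$, put $\rho_m=m^{-\delta}+(m+1)^{-\delta}$, $\alpha_m=m^{-\theta(1+\delta)}$, and

$$y_m=(-1)^{m+1}\rho_m,\qquad c_m=\sum_{k\ge m}\alpha_k(\rho_k-\rho_{k+1}).$$

Let $y_0=-1$ and $c_0=c_1$. Then $x_n=(-1)^nn^{-1-\delta}$, and for $m\ge1$,

$$\mathfrak m_2(n,m)\ge\alpha_n(\rho_n-\rho_m)+c_m-c_n=\sum_{k=\min(m,n)}^{\max(m,n)-1}|\alpha_n-\alpha_k|(\rho_k-\rho_{k+1})\ge0.\tag{21}$$

Since $|y_0|\le\rho_1$, the lower bound with $m=1$ also applies to $\mathfrak m_2(n,0)$.

For large $n$, there are three ranges of $m$.

1. If $|m-n|\le n^{2\delta}$, then (20) gives $\mathfrak m_1\gtrsim n^{-\theta-4\delta}=n^{-1+2\delta}$.
2. If $n^{2\delta}<|m-n|<n/(2N)$, then $|N\log(r/n)|\le\pi$ on $[m,m+1]$. The last integral in (18) is therefore $\gtrsim n^{-1+2\delta}$.
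3. If $|m-n|\ge n/(2N)$, then the sum in (21) contains $\gtrsim n$ terms with $n/(4N)\le|k-n|\le n/(2N)$. Each is $\gtrsim n^{-\theta(1+\delta)-1-\delta}$. Thus $\mathfrak m_2\gtrsim n^{-\theta-2\delta}\ge n^{-1+2\delta}$.

In each range the gain exceeds $K_0n^{-1+\delta}+1/n$, so (19) holds for all $n$ beyond some $n_0$.

For fixed $n\le n_0$, every $\mathfrak m_1(n,m)$ is positive, and $\mathfrak m_2(n,m)$ is bounded away from zero for $m\ge n+2$. Multiplying both auxiliary systems by a large constant gives (19) for all $n$.

The product system has real dimension $2p+5$. If $d$ is odd, we add a factor $\mathbb R$ carrying the identity mapping, zero vectors and zero costs. The dimension is then $d-1$ for either parity.

*Step 6. Removing the costs.* Let $(A,y_m,c_m)$ now denote the product system. Put

$$\hat y_m=(y_m,c_m),\qquad\hat x_n=\frac1n\sum_{m<n}\hat y_m,\qquad C=\overline{\operatorname{co}}\{\hat y_m:m\ge0\}.$$

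The set $C$ is compact, and its ambient space is isometric to $H$. On a ball containing $C+\mathbb B$, define

$$F(x,s)=(1+\nu s)(Ax,1).$$

This mapping is $\omega$-continuous, and

$$\begin{aligned}&\langle F(x,s)-F(x',s'),(x-x',s-s')\rangle\\&\qquad=(1+\nu s)\langle Ax-Ax',x-x'\rangle+\nu(s-s')\langle Ax',x-x'\rangle+\nu(s-s')^2.\end{aligned}$$

For small $\nu>0$, we have $1+\nu s\ge1/2$ on the ball, and Young's inequality shows that $F$ is strongly monotone there. By (19),

$$\langle F\hat x_n,\hat y_m-\hat y_n\rangle\ge\tfrac12\mathfrak m(n,m)\ge\frac1{2n},\quad\forall m\ne n.\tag{22}$$

This bound extends to the closed convex hull of $\{\hat y_m:m\ne n\}$. Hence $\hat y_n$ is the unique minimizer of $\langle F\hat x_n,\cdot\rangle$ over $C$. Thus $(\hat x_n)$ is the sequence generated by Algorithm 1 from $\hat x_1=\hat y_0$.

Finally,

$$V(\hat x_n)\ge\frac1{2n}\sum_{m<n}\mathfrak m(n,m)>0.$$

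For large $n$, (18) bounds the margins with $n/(4N)\le n-m<n/(2N)$ from below by a positive constant. So $\inf_nV(\hat x_n)>0$. The last assertion follows from the continuity of $V$. □

*Remark 1.* On a compact set the weak and norm topologies agree. Hence, in Theorem 2, the pair $G=0$, $b(x,y)=\langle Fy,x\rangle$ satisfies all of [3, Assumption 1].

We now record some consequences. The first combines the two theorems.

**Corollary 1.** *Let $\omega$ be a modulus. Algorithm 1 satisfies $V(x_n)\to0$ for every problem obeying Assumption 1 in which $F$ is monotone and $\omega$-continuous on some $C+r_0\mathbb B$, $r_0>0$, if and only if $\omega$ is an Osgood modulus.*

For Lipschitz mappings, we obtain the order of the worst-case exponent.

**Corollary 2.** *Let $\eta_n=1/(n+1)$.*

(i) *For every Lipschitz monotone mapping on a compact convex subset of $\mathbb R^d$, Algorithm 1 satisfies $V(x_n)=O(n^{-1/(6d+4)})$.*

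(ii) *Let $d\ge12$ and $\beta>4/(d-9)$. There are a compact convex set $C\subset\mathbb R^d$, a point $x_1\in C$ and a constant $c>0$ with the following property. For each $n$, some monotone $1$-Lipschitz mapping on $C$, bounded by $1$, has unique minimizers $y_1,\dots,y_n$ and satisfies $\min_{k\le n}V(x_k)\ge cn^{-\beta}$.*

*Proof.* Part (i) is (5) with $\theta=1$.

For (ii), choose $\theta<1-4/(d-5)$ with $(1-\theta)/\theta\le\beta$, and take the problem of Theorem 2(b). Convolve $F$ with a standard mollifier supported in $r\mathbb B$, where $r\le1$. The resulting mapping $F_r$ is monotone on $C$, and satisfies $\|F_r-F\|\lesssim r^\theta$ and $\operatorname{Lip}F_r\lesssim r^{\theta-1}$ there.

Let $r^\theta$ be a small constant multiple of $1/n$. By (22), the first $n$ minimizers remain the same and remain unique. The first $n$ gaps stay above a fixed positive number. Now divide $F_r$ by a sufficiently large constant multiple of $n^{(1-\theta)/\theta}$. □

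Next, we return to the resolvent (3). No restriction on $r>0$ is needed.

**Corollary 3.** *Let Assumption 1 hold, and let $b(x,y)=\langle Fy,x\rangle+\phi(x)$, where $\phi$ is convex, lower semicontinuous and bounded on $C$. Suppose that condition (c) of Theorem 1 holds, or that $H=\mathbb R^d$ and $F$ is $\theta$-Hölder with $1-\frac1{6d+10}<\theta\le1$. Given $z\in H$, $r>0$ and $x_1\in C$, let*

$$y_n=\operatorname*{argmin}_{u\in C}\Big\{b(u,x_n)+\frac{\|u-z\|^2}{2r}\Big\},\qquad x_{n+1}=(1-\eta_n)x_n+\eta_ny_n.$$

*Then $x_n$ converges strongly to $T_r^{(0,b)}z$.*

*Proof.* Put $\psi=\phi+\|\cdot-z\|^2/(2r)$. Apply Theorem 1 to the mapping $(u,s)\mapsto(Fu,1)$ on

$$\{(u,s):u\in C,\ \psi(u)\le s\le\sup\nolimits_C\psi\},$$

starting from $(x_1,\psi(x_1))$. The minimizers are $(y_n,\psi(y_n))$, and the iterates have the form $(x_n,s_n)$ with $s_n\ge\psi(x_n)$.

Let $x^*$ be the first component of a weak cluster point. Since that point solves the lifted VIP, $x^*$ minimizes $\langle Fx^*,\cdot\rangle+\psi$ over $C$. The optimality condition for this problem is (3), so $x^*=T_r^{(0,b)}z$. By monotonicity and strong convexity, the lifted gap is at least

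$$\langle Fx^*,x_n-x^*\rangle+\psi(x_n)-\psi(x^*)\ge\frac{\|x_n-x^*\|^2}{2r}.$$

The lifted gap tends to zero, which proves the claim. □

## 4. Illustration

The bifunction in Corollary 3 has a special form. The following example shows that smoothness alone does not make best-response averaging converge for a general skew-symmetric bifunction.

**Example 1.** On $\mathbb C$, let

$$v_x=\frac{4(-1+2i)x}{1+|x|^2},\qquad Q_x=(I+v_x\otimes v_x)^{-1},$$

$$b(u,x)=\langle(1+i)x,u-x\rangle+\tfrac12\langle Q_x(u-x),u-x\rangle.$$

This bifunction is real analytic and strongly convex in $u$, and $b(x,x)=0$. Since $Q_x\le I$, we have $b(u,x)+b(x,u)\le0$. Thus $b$ is skew-symmetric. With $k(x)=4|x|/(1+|x|^2)$, the minimizer of $b(\cdot,x)$ over $\mathbb C$ is

$$y(x)=x-Q_x^{-1}(1+i)x=\big(k(x)^2-i(1+2k(x)^2)\big)x.$$

Let $|x_1|=1$, $0<\eta_n\le1/2$, and $x_{n+1}=(1-\eta_n)x_n+\eta_ny(x_n)$. Then

$$|x_{n+1}|\ge\big(1-\eta_n+\eta_nk(x_n)^2\big)|x_n|.$$

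If $|x_n|\ge1$, this gives $|x_{n+1}|\ge1/2$. If $1/2\le|x_n|\le1$, then $k(x_n)\ge1$, so $|x_{n+1}|\ge|x_n|$. Hence $|x_n|\ge1/2$ for every $n$.

The function $k$ is bounded and tends to $0$ at infinity, so $|x_{n+1}|\le|x_n|$ whenever $|x_n|$ is sufficiently large. Thus all $x_n$ and $y(x_n)$ lie in one closed disc $C$ centred at $0$, and restricting the minimization to $C$ changes nothing. On $C$, problem (2) with $G=0$ is the VIP for $x\mapsto(1+i)x$. Its only solution is $0$, which the iterates never approach.

## 5. Conclusion

We have studied the regularity that generalized fictitious play needs for monotone variational inequalities on bounded closed convex sets. Continuity suffices on polytopes. In $\mathbb R^d$ with $d\ge12$, the critical Hölder exponent lies between $1-4/(d-5)$ and $1-1/(6d+4)$. In Hilbert space, for mappings that are monotone and $\omega$-continuous on a uniform neighbourhood of the set, Osgood's condition is necessary and sufficient.

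We have not determined the exact critical exponent in a given dimension. We also do not know whether the neighbourhood hypothesis in Theorem 1(c) can be removed.
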